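\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Analyticity and sharp rates in minimal time impulse control of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least time in which one impulse, of norm at most $M$ and applied at time $\tau$,
brings a solution of the heat equation into a ball centered at zero. Duan, Wang and Zhang proved
that the minimal time and the optimal control are continuous in $(M,\tau)$ as long as the target
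cannot be reached instantly, and they asked for rates. We show that both are real analytic in that
region. We then remove the restriction on $(M,\tau)$. The minimal time is Lipschitz in $M$ and
locally $2/3$-H\"older in $\tau\ge0$, and $2/3$ is optimal for $L^2$ data and general open control
regions. The boundary of the region splits into three explicit parts. On the first two, the optimal
control of least norm converges with order $1/2$ and $1/4$, respectively, when the limiting impulse
time is positive. On the third it converges weakly but not strongly. For a smooth interior control
region, a positive impulse time, and a free state with nonzero trace on the boundary of the control
region, we obtain asymptotic formulas with exact constants. They show that $1/2$ and $1/4$ cannot be
increased.
\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classifications.} 49K20, 49K40, 49N25, 93C20

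\medskip
\noindent\textbf{Keywords.} minimal time control, impulse control, convergence rate, boundary layer

\section{Introduction}

An impulse control changes the state of a system at one instant and then leaves it to evolve freely.
The time needed to reach a target therefore depends on how strong the impulse may be and on when it
is applied. For the heat equation, Duan, Wang and Zhang \cite{DWZ} proved that this dependence is
continuous under a nontriviality condition, and left open the problem of finding rates. This paper
solves that problem and also treats the parameters which their condition excludes.

Let $\Omega\subset\R^d$ be a bounded connected open set with $C^2$ boundary, and let
$\omega\subseteq\Omega$ be open and nonempty. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$
for the norm and inner product of the real space $L^2(\Omega)$. Let $A=-\Delta$ with domain
$H^2(\Omega)\cap H^1_0(\Omega)$ and first eigenvalue $\lambda_1$, and put $S(t)=e^{-tA}$.
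Multiplication by $\chi_\omega$ is denoted by $P$. We set $Q=I-P$ and identify $L^2(\omega)$ with
the range of $P$.

Fix $y_0\in L^2(\Omega)$ and $r>0$, and put $z_\tau=S(\tau)y_0$. If the impulse $\chi_\omega u$ is
added at time $\tau\ge0$, the state at time $T\ge\tau$ is
\[
y^\tau(T;u)=S(T-\tau)(z_\tau+Pu).
\]
For $(M,\tau)\in\Pi\triangleq(0,+\infty)\times[0,+\infty)$, let
$\U_M=\{u\in L^2(\Omega):\|u\|\le M\}$ and consider
\[
(TP)_M^\tau:\qquad t^*(M,\tau)\triangleq
\inf\{T\ge\tau:\ \|y^\tau(T;u)\|\le r\ \text{for some}\ u\in\U_M\}.
\]
There is exactly one optimal control of least norm (see Section~\ref{s2}). We call it $u^*(M,\tau)$.

Let $\pi_R$ be the projection of $L^2(\Omega)$ onto the closed ball of radius $R$ centered at $0$.
Define
\[
a(\tau)=\|Pz_\tau\|,\qquad b(\tau)=\|Qz_\tau\|,\qquad u^\circ(M,\tau)=-\pi_M(Pz_\tau),
\]
\[
\delta(M,\tau)=\|z_\tau+u^\circ\|^2-r^2=b(\tau)^2+(a(\tau)-M)_+^2-r^2 .
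\]
The control $u^\circ$ minimizes $\|z_\tau+Pu\|$ over $\U_M$. Hence the target cannot be reached at
time $\tau$ exactly when $(M,\tau)$ belongs to
\[
\D\triangleq\{(M,\tau)\in\Pi:\ \delta(M,\tau)>0\}.
\]
This is the standing assumption of \cite{DWZ}. Theorems 1.1 and 1.2 of that paper state that, on
$\D$, the optimal control is unique and has norm $M$, and that $t^*$ and $u^*$ are continuous.
We divide the boundary $\Sigma$ of $\D$ relative to $\Pi$ into
\[
\Sigma_1=\Sigma\cap\{M<a(\tau)\},\qquad \Sigma_2=\Sigma\cap\{M=a(\tau)\},\qquad
\Sigma_3=\Sigma\cap\{M>a(\tau)\}.
\]

We ask the following questions.
\begin{description}
\item[$(i)$] How regular are $t^*$ and $u^*$ on $\D$?
\item[$(ii)$] Which continuity properties, and which rates, hold on all of $\Pi$?
\item[$(iii)$] Are these rates optimal?
\end{description}
In the answers below, $\eta=|M-M_0|+|\tau-\tau_0|$ whenever $(M,\tau)\to(M_0,\tau_0)$, and
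$f\sim g$ means $f/g\to1$.

\begin{Theorem}\label{T1}
The map $(t^*,u^*):\D\to\R\times L^2(\Omega)$ is real analytic. Near a point of $\D$ with $\tau=0$,
it extends analytically to a full neighborhood in $\R^2$. With $y=y^\tau(t^*;u^*)$,
\begin{equation}\label{deriv}
\frac{\partial t^*}{\partial M}=-\frac{\|PS(t^*-\tau)y\|}{\|\nabla y\|^2}<0,\qquad
\frac{\partial t^*}{\partial\tau}=1-\frac{\langle\nabla y,\nabla S(t^*)y_0\rangle}{\|\nabla y\|^2}.
\end{equation}
In particular, if $(M_0,\tau_0)\in\D$, then $|t^*(M,\tau)-t^*(M_0,\tau_0)|$ and
$\|u^*(M,\tau)-u^*(M_0,\tau_0)\|$ are both $O(\eta)$, and neither is $o(\eta)$.
\end{Theorem}

\begin{Theorem}\label{T2}
$(i)$ For all $M,M'>0$ and $\tau\ge0$,
\[
|t^*(M,\tau)-t^*(M',\tau)|\le\frac{|M-M'|}{\lambda_1r},\qquad
\|u^*(M,\tau)-u^*(M',\tau)\|^2\le|M^2-M'^2|.
\]
$(ii)$ Let $\alpha\in[0,1]$ and $y_0\in D(A^{\alpha/2})$. For all $M>0$ and $\tau,\tau'\ge0$,
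\[
|t^*(M,\tau)-t^*(M,\tau')|\le|\tau-\tau'|+
\left(\frac{3\|A^{\alpha/2}y_0\|}{2r\sqrt{\lambda_1}}\,|\tau-\tau'|\right)^{\frac2{3-\alpha}}.
\]
$(iii)$ The exponent for $\alpha=0$ is optimal. For every $\Omega$ and $r$ there are an open set
$\omega$, a state $y_0\in L^2(\Omega)$ and $M>0$ such that $t^*(M,0)=0$ and
\[
\limsup_{\tau\to0^+}\tau^{-\gamma}\,t^*(M,\tau)=+\infty\quad\text{for every }\gamma>2/3 .
\]
\end{Theorem}

\begin{Theorem}\label{T3}
$(i)$ The map $u^*$ is weakly continuous on $\Pi$. It is strongly continuous at $(M_0,\tau_0)$ if
and only if $(M_0,\tau_0)\notin\Sigma_3$. If $(M,\tau)\to(M_0,\tau_0)\in\Sigma_3$ within $\D$, then
\[
\|u^*(M,\tau)-u^*(M_0,\tau_0)\|^2\to M_0^2-a(\tau_0)^2>0 .
\]
$(ii)$ Let $\tau_0>0$. As $(M,\tau)\to(M_0,\tau_0)$ in $\Pi$,
\[
\|u^*(M,\tau)-u^*(M_0,\tau_0)\|=
\begin{cases}
O(\eta^{1/2})&\text{if }(M_0,\tau_0)\notin\Sigma_2\cup\Sigma_3,\\
O(\eta^{1/4})&\text{if }(M_0,\tau_0)\in\Sigma_2 .
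\end{cases}
\]
\end{Theorem}

The last theorem involves the function
\begin{equation}\label{ell}
\ell(\eps)\triangleq\frac{\sqrt2}{\pi}\int_0^\infty\frac{dx}{\sqrt x\,(1+\eps e^x)},\qquad\eps>0 .
\end{equation}

\begin{Theorem}\label{T4}
Assume that $\omega$ is of class $C^\infty$ and $\overline\omega\subset\Omega$. Let
$(M_0,\tau_0)\in\Sigma$ satisfy $\tau_0>0$ and
$J\triangleq\int_{\partial\omega}z_{\tau_0}^2\,d\sigma>0$. Let $(M,\tau)\to(M_0,\tau_0)$ within
$\D$, and evaluate $t^*,u^*,u^\circ,\delta$ at $(M,\tau)$.

$(i)$ If $(M_0,\tau_0)\in\Sigma_1$, put $\eps_0=a(\tau_0)/M_0-1$. Then
\[
t^*-\tau\sim\left(\frac{1+\eps_0}{J\ell(\eps_0)}\right)^2\delta^2,\qquad
\|u^*-u^\circ\|^2\sim\left(-\frac{\ell'(\eps_0)}{\ell(\eps_0)}-\frac1{1+\eps_0}\right)\delta,
\]
and both constants are positive.

$(ii)$ If $(M_0,\tau_0)\in\Sigma_2$ and the limit is taken along the curve $M=a(\tau)$, then
\[
t^*-\tau\sim\frac{\pi^2}{4J^2}\frac{\delta^2}{|\ln\delta|},\qquad
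\|u^*-u^\circ\|^4\sim\frac{2M_0^2\,\delta}{|\ln\delta|}.
\]

$(iii)$ If $(M_0,\tau_0)\in\Sigma_3$, then
\[
t^*-\tau\sim\frac{\pi^2}{8J^2}\frac{\delta^2}{|\ln\delta|}.
\]
\end{Theorem}

\begin{Remark}
Theorem~\ref{T4} shows that neither exponent in Theorem~\ref{T3}$(ii)$ can be increased. Indeed,
$u^\circ$ is locally Lipschitz for $\tau>0$ and equals $u^*$ on $\Sigma$ (see Section~\ref{s4}).
At a point of $\Sigma_1$, the numbers $\delta$ and $\eta$ are comparable when $\tau=\tau_0$ and
$M\uparrow M_0$. At a point of $\Sigma_2$ with $b'(\tau_0)\ne0$, they are comparable along the part
of the curve $M=a(\tau)$ in $\D$. All these cases occur. If $y_0$ is a positive first eigenfunction
with $b(0)>r$, then $\Sigma_1,\Sigma_2,\Sigma_3$ are nonempty, and $\tau_0>0$, $J>0$,
$b'(\tau_0)<0$ at each of their points.
\end{Remark}

The closest earlier work is \cite{DWZ}. The necessary condition in Lemma~\ref{L-opt} is contained in
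its Theorem 1.1 and Remark 2.2, and the first bound in Theorem~\ref{T2}$(i)$ is a quantitative form
of its continuity argument. Maximum principles and the equivalence with minimal norm problems were
later obtained for abstract evolution equations in \cite{DWZ2} and for semilinear heat equations in
\cite{Wang}. Xin and Yan \cite{XY} proved continuity and monotonicity in $M$ for several impulses at
fixed instants. The selection of the optimal control of least norm follows \cite{WYZ} and \cite{XY}.
For controls distributed in time, Lipschitz stability of the minimal time under perturbations of the
target is studied in \cite{BP}, and differentiability of the minimal distance to the target in
\cite{BK}. We are not aware of an earlier answer to the question on rates in \cite{DWZ}.

Theorem~\ref{T1} follows from the implicit function theorem. That argument breaks down on $\Sigma$,
where $t^*-\tau$ vanishes and the multiplier of the control constraint may vanish too. In the setting
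of Theorem~\ref{T4}, the optimal control then develops a layer along $\partial\omega$. The main
difficulty is to describe this layer uniformly as the multiplier tends to zero. We use the quadratic
functional of the penalized Hilbert uniqueness method (see \cite{CEMZ} for impulse controls), and we
compute the profile of the layer by the classical Wiener--Hopf factorization \cite{Krein,Spitzer}.
The square root law for the heat crossing an interface, which appears as one term of our expansion,
is also known (see \cite{MPPP}).

Sections \ref{s2}--\ref{s5} contain the proofs of Theorems \ref{T1}--\ref{T4}, in that order.

\section{Proof of Theorem~\ref{T1}}\label{s2}

For fixed $\tau$ and $T\ge\tau$, let
\begin{equation}\label{CT}
C_T=\{u\in L^2(\Omega):\ \|y^\tau(T;u)\|\le r\}.
\end{equation}
These sets are closed and convex. Since $\|S(t)\|\le e^{-\lambda_1t}$, they increase with $T$ and
contain $0$ for large $T$. By weak compactness,
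$C_{t^*}\cap\U_M=\bigcap_{T>t^*}(C_T\cap\U_M)$ is nonempty. Thus $u^*$ is well defined, and it is
the projection of $0$ onto $C_{t^*}$. Since $PC_T\subseteq C_T$, we have $u^*\in L^2(\omega)$.
Also, $t^*>\tau$ exactly on $\D$.

Given $\tau\ge0$ and $s,\eps>0$, define for $u\in L^2(\omega)$
\[
\F_\eps(u)=\|S(s)(z_\tau+u)\|^2+\eps\|u\|^2,\qquad
R_\eps(u)=PS(2s)(z_\tau+u)+\eps u,
\]
\[
\|u\|_\eps^2=\|S(s)u\|^2+\eps\|u\|^2 .
\]
The gradient of $\F_\eps$ is $2R_\eps$, and $B=PS(2s)P+\eps I$ is coercive on $L^2(\omega)$.
Hence $R_\eps$ has a unique zero $u_\eps$, and
\begin{equation}\label{quad}
\F_\eps(u)=\F_\eps(u_\eps)+\|u-u_\eps\|_\eps^2\quad\text{for all }u\in L^2(\omega).
\end{equation}

\begin{Lemma}\label{L-opt}
Let $(M,\tau)\in\D$. A pair $(T,u)$ consists of the optimal time and an optimal control if and only
if $T>\tau$, $u\in L^2(\omega)$, and there is $\eps>0$ such that $y=S(T)y_0+S(T-\tau)u$ satisfies
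\begin{equation}\label{system}
PS(T-\tau)y+\eps u=0,\qquad\|u\|=M,\qquad\|y\|=r .
\end{equation}
The triple $(T,u,\eps)$ is unique.
\end{Lemma}

\begin{proof}
Write $s=T-\tau$. Let $(T,u)$ be optimal, so that $s>0$. No $u'\in\U_M$ satisfies
$\|y^\tau(T;u')\|<r$, since it would reach the target before $T$. So $\|y\|=r$, and $u$ minimizes
$\|y^\tau(T;\cdot)\|^2$ on $\U_M$. The gradient at $u$ is $2PS(s)y$. It is nonzero, because $S(s)$ is
injective and $S(s)y$ is real analytic in the connected set $\Omega$. Therefore
$u=-MPS(s)y/\|PS(s)y\|$, which gives \eqref{system}.

Conversely, assume \eqref{system}. Then $u=u_\eps$, and \eqref{quad} gives
\[
\|y^\tau(T;u')\|^2\ge r^2+\eps\|Pu'-u\|^2\quad\text{for all }u'\in\U_M .
\]
A control reaching the target before $T$ would make the left side smaller than $r^2$. Hence $T=t^*$.
Every optimal $u'$ satisfies $Pu'=u$, and then $u'=u$ because $\|u'\|\le\|u\|$. Finally,
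$\eps=\|PS(s)y\|/M$.
\end{proof}

We denote this multiplier by $\eps^*=\eps^*(M,\tau)$.

\begin{proof}[Proof of Theorem~\ref{T1}]
Step 1. We prove analyticity.

For $u\in L^2(\omega)$, $\eps,M>0$, $\tau\in\R$ and $T>\max\{\tau,0\}$, put
$y=S(T)y_0+S(T-\tau)u$ and
\[
\Phi(u,\eps,T;M,\tau)=\Big(PS(T-\tau)y+\eps u,\ \tfrac12(\|u\|^2-M^2),\ \tfrac12(\|y\|^2-r^2)\Big).
\]
The semigroup is evaluated only at positive times, where it is analytic in the operator norm. So
$\Phi$ is real analytic, with values in $L^2(\omega)\times\R^2$. At a solution of \eqref{system},
with $s=T-\tau$, its derivative with respect to $(u,\eps,T)$ is
\[
(\dot u,\dot\eps,\dot T)\mapsto\Big(B\dot u+\dot\eps u-2\dot T\,PAS(s)y,\ \
\langle u,\dot u\rangle,\ \ -\eps\langle u,\dot u\rangle-\dot T\|\nabla y\|^2\Big).
\]
Given a right side $(f,c_1,c_2)$, the last two equations determine $\dot T$, since
$\|\nabla y\|^2\ge\lambda_1r^2$. The first gives
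$\dot u=B^{-1}(f+2\dot T\,PAS(s)y)-\dot\eps B^{-1}u$. The second then determines $\dot\eps$, since
$\langle B^{-1}u,u\rangle>0$. The derivative is thus an isomorphism.

By the analytic implicit function theorem in Banach spaces \cite[Section 15]{Deimling}, the equation
$\Phi=0$ has an analytic solution $(u,\eps,T)$ on a full neighborhood of the given point of $\D$.
Near that point, for $\tau\ge0$, it equals $(u^*,\eps^*,t^*)$ by Lemma~\ref{L-opt}.

\medskip
Step 2. We compute the derivatives.

From $\|u^*\|=M$ we get $\langle u^*,\partial_Mu^*\rangle=M$ and
$\langle u^*,\partial_\tau u^*\rangle=0$. Differentiating $\|y\|^2=r^2$ and using
$PS(s)y=-\eps^*u^*$, we obtain
\[
\|\nabla y\|^2\,\partial_Mt^*=-\eps^*M,\qquad
\|\nabla y\|^2\,\partial_\tau t^*=\langle Ay,S(s)u^*\rangle .
\]
Since $S(s)u^*=y-S(t^*)y_0$, this is \eqref{deriv}. The last assertion of the theorem follows from
analyticity, from $\partial_Mt^*\neq0$, and from
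$\|u^*(M,\tau_0)-u^*(M_0,\tau_0)\|\ge|M-M_0|$.
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{s3}

Testing with the control $u^\circ$ and using $\|S(t)\|\le e^{-\lambda_1t}$, we see that
\begin{equation}\label{s-bound}
0\le t^*-\tau\le\frac1{2\lambda_1}\ln\Big(1+\frac{\delta_+}{r^2}\Big)
\le\frac{\delta_+}{2\lambda_1r^2}\quad\text{on }\Pi .
\end{equation}
For part $(iii)$ we need a lower bound, which relates $t^*$ to the regularity of $\chi_\omega$.

\begin{Lemma}\label{L-low}
Let $\varphi$ be the positive first eigenfunction of $A$ with $\|\varphi\|=r$. Put $f=P\varphi$,
$y_0=\varphi+f$ and $M=\|f\|$. Then $t^*(M,0)=0$. Moreover, there is $C>0$ such that
\[
\tau\|AS(T)f\|\le C\sqrt T\quad\text{whenever }\tau>0\text{ and }T=t^*(M,\tau)\le1 .
\]
\end{Lemma}

\begin{proof}
The control $-f$ shows that $t^*(M,0)=0$. For $\tau>0$, put $s=T-\tau$ and
$v=u^*+f\in L^2(\omega)$. The inequality $\|u^*\|\le\|f\|$ gives
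$\|v\|^2\le2\langle v,f\rangle=2\langle v,\varphi\rangle$. The final state is
\begin{equation}\label{final}
y=e^{-\lambda_1T}\varphi+(S(T)-S(s))f+S(s)v .
\end{equation}
Hence $\langle y,\varphi\rangle\ge r^2-CT+\frac12e^{-\lambda_1}\|v\|^2$. Since
$\|y\|\le r=\|\varphi\|$, it follows that
\[
\|y-\varphi\|^2+e^{-\lambda_1}\|v\|^2\le2CT .
\]
Returning to \eqref{final}, we get $\|(S(s)-S(T))f\|\le C'\sqrt T$. The lemma follows from the
spectral theorem and the inequality $e^{-s\lambda}-e^{-T\lambda}\ge\tau\lambda e^{-T\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Step 1. We prove $(i)$.

Let $M<M'$, and let $(T,u)$ and $(T',u')$ be the corresponding values of $(t^*,u^*)$. Clearly
$T'\le T$. The control $(M/M')u'\in\U_M$ gives at time $T'$ a state of norm at most $r+M'-M$.
Therefore
\[
T-T'\le\frac1{\lambda_1}\ln\Big(1+\frac{M'-M}r\Big)\le\frac{M'-M}{\lambda_1r}.
\]
If $(M,\tau)\notin\D$, then $T=T'=\tau$ and $u=u'$. Otherwise $\|u\|=M$. Since $u$ is the projection
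of $0$ onto the set $C_T$ of \eqref{CT} and $u'\in C_{T'}\subseteq C_T$, we have
$\langle u,u'-u\rangle\ge0$. Thus $\|u'-u\|^2\le\|u'\|^2-\|u\|^2\le M'^2-M^2$.

\medskip
Step 2. We prove $(ii)$.

Fix $M$ and put $s(\tau)=t^*(M,\tau)-\tau$. By Theorem~\ref{T1} and \eqref{s-bound}, $s$ is
continuous on $[0,+\infty)$, and it is smooth where it is positive. Let $\beta=(1-\alpha)/2$ and
$K=\|A^{\alpha/2}y_0\|/(r\sqrt{\lambda_1})$. Where $s>0$, formula \eqref{deriv} and the inequality
$x^\beta e^{-x}\le1$ give
\[
|s'(\tau)|\le\frac{\|A^{1/2}S(t^*)y_0\|}{r\sqrt{\lambda_1}}\le K(t^*)^{-\beta}\le Ks(\tau)^{-\beta}.
\]
So $s^{1+\beta}$ is Lipschitz on $[0,+\infty)$ with constant $(1+\beta)K\le3K/2$. Since
\[
|s(\tau)-s(\tau')|^{1+\beta}\le|s(\tau)^{1+\beta}-s(\tau')^{1+\beta}|
\]
and $1+\beta=(3-\alpha)/2$, assertion $(ii)$ follows.

\medskip
Step 3. We prove $(iii)$.

After a translation, $[0,l]^d\subset\Omega$ for some $l>0$. For each $k\ge1$, cut the interval
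$(l/(k+1),l/k)$ into $2^k$ open intervals of equal length and number them consecutively. Let
$\psi_k(x)$ equal $1$ if $x\in(0,l)^d$ and $x_1$ lies in an odd-numbered one, $-1$ if
$x\in(0,l)^d$ and $x_1$ lies in an even-numbered one, and $0$ otherwise. Then
$\psi_k=\partial_{x_1}\Psi_k$, where $\Psi_k$ is supported in $[0,l]^d$ and $|\Psi_k|\le l2^{-k}$.

Take $\omega=\bigcup_k\{\psi_k=1\}$, and let $f,y_0,M$ be as in Lemma~\ref{L-low}. Since $\varphi$
has a positive minimum on the cube,
\begin{equation}\label{osc}
\langle f,\psi_k\rangle\ge ck^{-2}\quad\text{for some }c>0\text{ and all }k .
\end{equation}
Suppose that $t^*(M,\tau)\le C_0\tau^\gamma$ for all small $\tau$, with $\gamma>2/3$. We may assume
$\gamma\le1$, so that $\nu=3/2-1/\gamma\in(0,1/2]$. Given a small $t>0$, choose $\tau$ with
$C_0\tau^\gamma=t$. As $\|AS(\cdot)f\|$ is decreasing, Lemma~\ref{L-low} gives
$\|AS(t)f\|\le Ct^{\nu-1}$. By integration, $\|f-S(t)f\|\le Ct^\nu$. With $t=2^{-k}$ and $k$ large,
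\[
\langle f,\psi_k\rangle\le\|f-S(t)f\|\,\|\psi_k\|+\|\nabla S(t)f\|\,\|\Psi_k\|
\le C(2^{-\nu k}+2^{-k/2}).
\]
This contradicts \eqref{osc}.
\end{proof}

\section{Proof of Theorem~\ref{T3}}\label{s4}

We first compare the optimal control with $u^\circ$.

\begin{Lemma}\label{L-comp}
Let $(M,\tau)\in\D$. Write $s=t^*-\tau$, $z=z_\tau$, $a=a(\tau)$ and $v=u^*-u^\circ$. Then
\begin{gather}
\|S(s)v\|^2+\eps^*\|v\|^2\le\delta,\label{c1}\\
|\eps^*M-(a-M)_+|\le2\sqrt\delta,\label{c2}\\
\big|\,\|v\|^2-(M^2-a^2)_+\big|\le6M\sqrt\delta+4M\|z-S(s)z\|.\label{c3}
\end{gather}
\end{Lemma}

\begin{proof}
Put $w=z+u^\circ$, so that $\|w\|^2=r^2+\delta$. We apply \eqref{quad} with $\eps=\eps^*$ and
$u=u^\circ$. Since $\F_{\eps^*}(u^*)=r^2+\eps^*M^2$ and $\|u^\circ\|\le M$, we get
\[
\|v\|_{\eps^*}^2+\big(\|w\|^2-\|S(s)w\|^2\big)\le\delta .
\]
This proves \eqref{c1}. It also gives $\langle(I-S(2s))w,w\rangle\le\delta$. By the spectral theorem,
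\begin{equation}\label{c4}
\|w-S(s)w\|\le\|w-S(2s)w\|\le\sqrt\delta .
\end{equation}
Hence $\|S(2s)(w+v)-w\|\le2\sqrt\delta$. Since $\|PS(2s)(w+v)\|=\eps^*M$ and $\|Pw\|=(a-M)_+$,
we obtain \eqref{c2}.

Expanding $\|u^\circ+v\|^2=M^2$ gives $\|v\|^2-(M^2-a^2)_+=-2\langle v,u^\circ\rangle$. Moreover,
\[
\langle v,u^\circ\rangle=\langle S(s)v,u^\circ\rangle+\langle v,(I-S(s))(w-z)\rangle .
\]
Now \eqref{c3} follows from \eqref{c1}, \eqref{c4} and $\|v\|\le2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Points of $\D$ are covered by Theorem~\ref{T1}, so let $(M_0,\tau_0)\notin\D$. We use two elementary
facts. First, $\|\pi_Rx-\pi_{R'}x'\|\le|R-R'|+\|x-x'\|$. Second, $\tau\mapsto z_\tau$ is continuous
on $[0,+\infty)$ and locally Lipschitz on $(0,+\infty)$. In particular, $u^\circ$ and $\delta$ are
continuous on $\Pi$ and locally Lipschitz for $\tau>0$.

\medskip
Step 1. We let $(M,\tau)\to(M_0,\tau_0)$ outside $\D$.

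On $\Pi\setminus\D$, the control $u^*$ is the projection of $0$ onto $C_\tau$, that is,
\[
u^*=\pi_{R(\tau)}(Pz_\tau)-Pz_\tau,\qquad R(\tau)=\sqrt{r^2-b(\tau)^2}.
\]
So $u^*(M,\tau)\to u^*(M_0,\tau_0)$ strongly, with error $O(\eta^{1/2})$ if $\tau_0>0$. On $\Sigma$
we have $\delta=0$, so $R=(a-M)_+$ and $u^*=u^\circ$.

\medskip
Step 2. We let $(M,\tau)\to(M_0,\tau_0)\in\Sigma$ within $\D$.

By Step 1 and the regularity of $u^\circ$, it suffices to study $v=u^*-u^\circ$. We have
$\delta\to0$, and $s\to0$ by \eqref{s-bound}. For $\phi\in L^2(\Omega)$, \eqref{c1} gives
\[
|\langle v,\phi\rangle|\le\sqrt\delta\,\|\phi\|+2M\|\phi-S(s)\phi\|\to0 .
\]
Thus $v\to0$ weakly. Since $\|z-S(s)z\|\le\|y_0-S(s)y_0\|\to0$, \eqref{c3} gives
$\|v\|^2\to(M_0^2-a(\tau_0)^2)_+$. This completes the proof of $(i)$.

Now let $\tau_0>0$. Then $\delta=O(\eta)$ and $\|z-S(s)z\|\le s\|Az\|=O(\eta)$. At a point of
$\Sigma_1$, \eqref{c2} gives $\eps^*\to a(\tau_0)/M_0-1>0$, so $\|v\|^2=O(\eta)$ by \eqref{c1}. At a
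point of $\Sigma_2$ we have $(M^2-a^2)_+=O(\eta)$, so $\|v\|^2=O(\eta^{1/2})$ by \eqref{c3}. This
proves $(ii)$.
\end{proof}

\section{Proof of Theorem~\ref{T4}}\label{s5}

We begin with a model problem on the line, in which the control region is $\R_-=(-\infty,0)$. Let
$G_t=e^{t\partial_\xi^2}$ be the heat semigroup on $\R$, let $H=\chi_{(0,+\infty)}$, and write
$\|\cdot\|_2$ for the norm of $L^2(\R)$. The compression of $G_2$ to $L^2(\R_-)$ is a nonnegative
operator. So for each $\eps>0$ there is a unique $U_\eps\in L^2(\R_-)$, extended by zero, such that
\begin{equation}\label{WH}
G_2(H+U_\eps)+\eps U_\eps=0\quad\text{on }\R_- .
\end{equation}
It is nonzero and depends smoothly on $\eps$. Put
\[
\Gamma(\eps)=-\int_\R U_\eps\,G_2H\,d\xi=\|G_1U_\eps\|_2^2+\eps\|U_\eps\|_2^2 .
\]
Differentiating the resolvent gives $\Gamma'(\eps)=-\|U_\eps\|_2^2$.

\begin{Lemma}\label{L-WH}
We have $\Gamma(\eps)=(1+\eps)\ell(\eps)-\sqrt{2/\pi}$. As $\eps\to0$,
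\begin{equation}\label{ell-as}
\ell(\eps)\sim\frac2\pi\sqrt{2|\ln\eps|},\qquad
-\eps\ell'(\eps)\sim\frac1\pi\sqrt{\frac2{|\ln\eps|}} .
\end{equation}
\end{Lemma}

\begin{proof}
Let $n$ be the real, even Schwartz function with
\[
\widehat n(p)=\int_\R e^{-ip\xi}n(\xi)\,d\xi=\ln(1+\eps^{-1}e^{-2p^2}).
\]
Put $n_+=nH$, $n_-=n-n_+$ and $c=\widehat n(0)/2$. With $\exp_*$ denoting the exponential series for
convolution, define
\[
\mu_+=e^{-c}\exp_*(n_+),\qquad\mu_-=e^{c}\exp_*(-n_-).
\]
These are finite signed measures of total mass $1$, supported in $[0,+\infty)$ and $(-\infty,0]$,
respectively. They have finite first absolute moments, because the weight $1+|\xi|$ is
submultiplicative. Since $e^{-2p^2}+\eps=(1+\eps)e^{\widehat n(p)-2c}$, the Fourier transform shows
that $(G_2+\eps)\mu_-=(1+\eps)\mu_+$. Hence
\begin{equation}\label{WH2}
(G_2+\eps)(\mu_-*H)=(1+\eps)\,\mu_+*H .
\end{equation}
The function $\mu_-*H-H$ is bounded and integrable, and it vanishes on $(0,+\infty)$. The right side
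of \eqref{WH2} vanishes on $\R_-$. Therefore $U_\eps=\mu_-*H-H$.

On $(0,+\infty)$, equation \eqref{WH2} reads $1-G_2H-G_2U_\eps=(1+\eps)(1-\mu_+*H)$. We integrate
it, using $\int_0^\infty(1-G_2H)\,d\xi=\sqrt{2/\pi}$ and
$\int_0^\infty G_2U_\eps\,d\xi=-\Gamma(\eps)$. This gives
\[
\sqrt{2/\pi}+\Gamma(\eps)=(1+\eps)\int\xi\,d\mu_+=(1+\eps)\int_0^\infty\xi\,n(\xi)\,d\xi,
\]
where the last equality comes from differentiating $\widehat\mu_+=e^{\widehat n_+-c}$ at $0$. By the
formula $|\xi|=\frac1\pi\int_\R(1-\cos p\xi)p^{-2}dp$ and an integration by parts,
\[
\int_0^\infty\xi\,n(\xi)\,d\xi=\frac1{2\pi}\int_\R\frac{\widehat n(0)-\widehat n(p)}{p^2}\,dp
=\frac2\pi\int_\R\frac{dp}{1+\eps e^{2p^2}}=\ell(\eps).
\]

Finally, let $\Lambda=\ln(1/\eps)$ and $q(x)=e^x(1+e^x)^{-2}$. By \eqref{ell},
\[
-\eps\ell'(\eps)=\frac{\sqrt2}\pi\int_0^\infty x^{-1/2}q(x-\Lambda)\,dx .
\]
Here $\int_\R q=1$ and $0<q(x)\le e^{-|x|}$. The part $x<\Lambda/2$ is exponentially small, and
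dominated convergence on the rest gives the second relation in \eqref{ell-as}. The first follows by
integration in $\Lambda$.
\end{proof}

We now transfer the profile to $\partial\omega$, under the hypotheses of Theorem~\ref{T4}. Let $\rho$
be the signed distance to $\partial\omega$, negative in $\omega$. It is smooth, with
$|\nabla\rho|=1$, on a tubular neighborhood $N\Subset\Omega$ of $\partial\omega$. Fix
$\zeta\in C_c^\infty(N)$ equal to $1$ near $\partial\omega$. Let $\tau$ range over a compact
neighborhood of $\tau_0$ in $(0,+\infty)$, let $0<s\le1$, and put
\[
z=z_\tau,\qquad g=\zeta z,\qquad h=\sqrt s,\qquad J_\tau=\int_{\partial\omega}z^2\,d\sigma .
\]
By interior regularity, $g$ is bounded in every $C^k$, and $J_\tau\to J$ as $\tau\to\tau_0$. The
functions $z$ and $(1-\zeta)Qz$ are bounded in $D(A)$. All constants below are independent of $\tau$
and $s$.

For smooth $\phi$ supported in $\operatorname{supp}\zeta$, the coarea formula gives
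\begin{equation}\label{coarea}
\int_\Omega\phi\,F(\rho/h)\,dx=h\int_\R m_\phi(h\xi)F(\xi)\,d\xi,\qquad
m_\phi(t)=\int_{\{\rho=t\}}\phi\,d\sigma .
\end{equation}
The function $m_\phi$ is bounded and Lipschitz, with constants at most $C\|\phi\|_{C^1}$.

For $F=cH+F_0$ with $c\in\R$ and $F_0\in L^2(\R)$, define
\[
[F]=|c|+\|F_0\|_2,\qquad\T F=c\,(1-\zeta)Qz+g\,F(\rho/h).
\]
Then $\T$ is linear, $\T H=Qz$, and $\|\T F_0\|\le Ch^{1/2}\|F_0\|_2$.

\begin{Lemma}\label{L-tr}
For $j=1,2$, we have $\|S(js)\T F-\T G_jF\|\le Ch^{3/2}[F]$.
\end{Lemma}

\begin{proof}
For $0<t\le2s$, put $F^t=G_{t/s}F$ and $Y(t)=\T F^t\in D(A)$. The function $F^t$ has the same
constant $c$ as $F$, and
\[
[F^t]\le C[F],\qquad\|\partial_\xi F^t\|_2\le C(t/s)^{-1/2}[F].
\]
Also, $Y(t)\to\T F$ in $L^2(\Omega)$ as $t\to0$. Since $|\nabla\rho|=1$ on $N$ and $s=h^2$, the
terms containing $\partial_\xi^2F^t$ cancel in $Y'+AY$. What remains is
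\[
Y'+AY=cA\big((1-\zeta)Qz\big)-(\Delta g)F^t(\rho/h)
-h^{-1}(2\nabla g\cdot\nabla\rho+g\Delta\rho)(\partial_\xi F^t)(\rho/h).
\]
By \eqref{coarea}, its norm is at most $C[F]\big(1+h^{-1/2}(t/s)^{-1/2}\big)$. The integral of this
bound over $(0,2s)$ is at most $Ch^{3/2}[F]$, and Duhamel's formula finishes the proof.
\end{proof}

The next expansion holds for $\eps$ as small as $h^2$. This range will cover all three parts of
$\Sigma$.

\begin{Proposition}\label{P-exp}
Fix $\overline\eps>0$. Write $\theta=1/(1+\eps)$, $\ell=\ell(\eps)$, $a=a(\tau)$ and $b=b(\tau)$.
Uniformly for $h^2\le\eps\le\overline\eps$,
\begin{gather}
\|u_\eps+\theta Pz-\theta\T U_\eps\|_\eps\le Ch^{3/2}(\ell/\eps)^{1/2},\label{e1}\\
\F_\eps(u_\eps)=b^2+\eps\theta a^2-\theta\ell J_\tau h+O\big(h^{3/2}+h^2\ell\eps^{-1/2}\big).
\label{e2}
\end{gather}
\end{Proposition}

\begin{proof}
Write $U=U_\eps$. Since $\ell\ge\ell(\overline\eps)>0$, Lemma~\ref{L-WH} gives
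\begin{equation}\label{sizes}
\|U\|_2+[H+U]\le C(\ell/\eps)^{1/2},\qquad\|G_1U\|_2+[G_1(H+U)]\le C\ell^{1/2}.
\end{equation}
Put $\overline u=-\theta Pz$, $\phi=\theta\T U$ and $\widetilde u=\overline u+\phi$. These functions
belong to $L^2(\omega)$, and $z+\overline u=\theta(\eps z+\T H)$. Since $\|S(2s)z-z\|\le Ch^2$, we
have in $L^2(\omega)$
\begin{align}
R_\eps(\overline u)&=\theta PS(2s)\T H+O(h^2),\label{r1}\\
R_\eps(\widetilde u)&=\theta\big(PS(2s)\T(H+U)+\eps\T U\big)+O(h^2).\label{r2}
\end{align}

Step 1. We prove \eqref{e1}.

Apply Lemma~\ref{L-tr} with $j=1$, first to $H+U$ and then to $G_1(H+U)$. By \eqref{sizes},
\[
S(2s)\T(H+U)=\T G_2(H+U)+S(s)E_1+E_2,
\]
where $\|E_1\|\le Ch^{3/2}(\ell/\eps)^{1/2}$ and $\|E_2\|\le Ch^{3/2}\ell^{1/2}$. By \eqref{WH},
$P\T G_2(H+U)+\eps\T U=0$. So \eqref{r2} gives, for all $\psi\in L^2(\omega)$,
\begin{equation}\label{res}
|\langle R_\eps(\widetilde u),\psi\rangle|\le\|E_1\|\,\|S(s)\psi\|+(\|E_2\|+Ch^2)\|\psi\|
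\le Ch^{3/2}(\ell/\eps)^{1/2}\|\psi\|_\eps .
\end{equation}
For $\psi=\widetilde u-u_\eps$, the left side equals $\|\psi\|_\eps^2$. This proves \eqref{e1}.

\medskip
Step 2. We prove \eqref{e2}.

Since $\F_\eps$ is quadratic with gradient $2R_\eps$, \eqref{quad} gives
\begin{equation}\label{four}
\F_\eps(u_\eps)=\F_\eps(\overline u)+\langle R_\eps(\overline u),\phi\rangle
+\langle R_\eps(\widetilde u),\phi\rangle-\|\widetilde u-u_\eps\|_\eps^2 .
\end{equation}
By Lemma~\ref{L-tr}, \eqref{sizes} and $h^2\le\eps$,
\[
\|\phi\|\le C(h\ell/\eps)^{1/2},\qquad
\|\phi\|_\eps\le\|\T G_1U\|+Ch^{3/2}\|U\|_2+\eps^{1/2}\|\phi\|\le C(h\ell)^{1/2}.
\]
Together with \eqref{res} and \eqref{e1}, this shows that the last two terms of \eqref{four} are
$O(h^2\ell\eps^{-1/2})$.

For the second term, we use \eqref{r1}, Lemma~\ref{L-tr} and \eqref{coarea}:
\begin{align*}
\langle R_\eps(\overline u),\phi\rangle
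&=\theta^2h\int_{\R_-}m_{g^2}(h\xi)\,U\,G_2H\,d\xi+O(h^{3/2}\|\phi\|)\\
&=-\theta^2hJ_\tau\Gamma(\eps)+O(h^2\ell\eps^{-1/2}).
\end{align*}
The last step uses $|m_{g^2}(h\xi)-J_\tau|\le Ch|\xi|$ and $\xi\,G_2H\in L^2(\R_-)$.

For the first term, note that $\|z+\overline u\|^2+\eps\|\overline u\|^2=b^2+\eps\theta a^2$. Using
$z+\overline u=\theta(\eps z+Qz)$ and $\|S(2s)z-z\|\le Ch^2$, we get
\[
\F_\eps(\overline u)=b^2+\eps\theta a^2-\theta^2\langle(I-S(2s))Qz,Qz\rangle+O(h^2).
\]
By Lemma~\ref{L-tr} and \eqref{coarea} again,
\[
\langle(I-S(2s))Qz,Qz\rangle=h\int_0^\infty m_{gz}(h\xi)(1-G_2H)\,d\xi+O(h^{3/2})
=hJ_\tau\sqrt{2/\pi}+O(h^{3/2}).
\]
We insert these relations in \eqref{four}. Since $\theta^2(\Gamma(\eps)+\sqrt{2/\pi})=\theta\ell$ by
Lemma~\ref{L-WH}, we obtain \eqref{e2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Take $s=t^*-\tau$. By \eqref{s-bound}, $h^2=s=O(\delta)\to0$. For each $(M,\tau)$, define
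\[
W(\eps)=\min_{u\in L^2(\omega)}\F_\eps(u)-\eps M^2-r^2,\qquad\eps>0 .
\]
This function is concave, being a minimum of affine functions. Testing with $u^*$ and using
Lemma~\ref{L-opt}, we find
\begin{equation}\label{Wmax}
W(\eps)\le0=W(\eps^*)\quad\text{for all }\eps>0 .
\end{equation}
By \eqref{e2}, for $h^2\le\eps\le\overline\eps$,
\begin{equation}\label{Wexp}
W(\eps)=\delta-D(\eps)-\frac{\ell(\eps)}{1+\eps}J_\tau h
+O\big(h^{3/2}+h^2\ell(\eps)\eps^{-1/2}\big),
\end{equation}
where
\[
D(\eps)=(a-M)_+^2+\eps M^2-\frac{\eps a^2}{1+\eps}=
\begin{cases}
\dfrac{(a-(1+\eps)M)^2}{1+\eps}&\text{if }M\le a,\\[3mm]
\eps(M^2-a^2)+\dfrac{\eps^2a^2}{1+\eps}&\text{if }M\ge a .
\end{cases}
\]

Step 1. We prove $(i)$.

Take $\overline\eps>\eps_0$, and put $\theta_0=1/(1+\eps_0)$ and $\theta^*=1/(1+\eps^*)$. By
\eqref{c2}, $\eps^*\to\eps_0$. We use \eqref{Wmax} and \eqref{Wexp} at $\eps=a/M-1$, where $D$
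vanishes, and at $\eps=\eps^*$. This gives
\[
\delta\le\theta_0\ell(\eps_0)Jh+o(h),\qquad\delta=D(\eps^*)+\theta_0\ell(\eps_0)Jh+o(h).
\]
Since $D\ge0$, we conclude that $\delta\sim\theta_0\ell(\eps_0)Jh$ and $D(\eps^*)=o(h)$. The first
relation is the formula for $t^*-\tau$. The second gives
\[
\|u^\circ+\theta^*Pz\|^2=(M-\theta^*a)^2=\theta^*D(\eps^*)=o(h).
\]
By \eqref{e1}, $u^*-u^\circ=\theta^*\T U_{\eps^*}+o(h^{1/2})$ in $L^2(\Omega)$. Since
$U_{\eps^*}\to U_{\eps_0}$ in $L^2(\R)$, \eqref{coarea} and dominated convergence yield
\[
\|u^*-u^\circ\|^2\sim\theta_0^2Jh\|U_{\eps_0}\|_2^2
\sim\frac{\theta_0\|U_{\eps_0}\|_2^2}{\ell(\eps_0)}\,\delta .
\]
Finally, $0<\|U_{\eps_0}\|_2^2=-\Gamma'(\eps_0)=-\ell(\eps_0)-(1+\eps_0)\ell'(\eps_0)$. This proves
$(i)$.

\medskip
Step 2. We prove the formulas for the time in $(ii)$ and $(iii)$.

In case $(ii)$, put $k=2$ and $\kappa=M_0^2$. In case $(iii)$, put $k=1$ and
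$\kappa=M_0^2-a(\tau_0)^2$. Let
\[
L=\ln(1/h),\qquad\eps_h=(h/\sqrt L)^{1/k}.
\]
Then $\eps_h/h^2\to+\infty$ and $|\ln\eps_h|\sim L/k$. By the formula for $D$ and \eqref{ell-as},
locally uniformly in $x>0$,
\[
D(x\eps_h)\sim\frac{\kappa x^kh}{\sqrt L},\qquad
\ell(\eps_h)-\ell(x\eps_h)=\frac{\sqrt{2k}}{\pi\sqrt L}\,\big(\ln x+o(1)\big).
\]
At $\eps=x\eps_h$, the remainder in \eqref{Wexp} is $O(h^{3/2}L^{3/4})$, and replacing
$\ell/(1+\eps)$ by $\ell$ costs $O(h\eps_h\sqrt L)$. Both are $o(h/\sqrt L)$. Therefore
\[
\frac{\sqrt L}h\big(W(x\eps_h)-W(\eps_h)\big)\to\frac{\sqrt{2k}\,J}\pi\ln x-\kappa(x^k-1).
\]
The limit has a unique maximum point $x_*$, given by $x_*^k=\sqrt{2/k}\,J/(\pi\kappa)$. If
$0<x_-<x_*<x_+$, then eventually $W(x_*\eps_h)>W(x_\pm\eps_h)$. By concavity and \eqref{Wmax},
$\eps^*$ then lies in $(x_-\eps_h,x_+\eps_h)$. Hence
\begin{equation}\label{mult}
\eps^*\sim x_*\eps_h .
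\end{equation}
In particular, \eqref{Wexp} applies at $\eps^*$. The equation $W(\eps^*)=0$ and \eqref{ell-as} give
\begin{equation}\label{dh}
\delta=\ell(\eps^*)J_\tau h+O(h/\sqrt L)\sim\frac{2Jh}\pi\sqrt{\frac{2L}k}.
\end{equation}
Thus $L\sim|\ln\delta|$ and $t^*-\tau=h^2\sim k\pi^2\delta^2/(8J^2|\ln\delta|)$, as claimed.

\medskip
Step 3. We prove the formula for the control in $(ii)$.

Here $k=2$, so \eqref{mult} and \eqref{dh} give
\[
(\eps^*)^2\sim\frac{Jh}{\pi M_0^2\sqrt L}\sim\frac{\delta}{2M_0^2|\ln\delta|}.
\]
In particular, $\delta=o(\eps^*)$. Since $M=a$, we have $u^\circ=-Pz$ and $b^2=r^2+\delta$. Put
$v=u^*-u^\circ$. Then $z+u^*=Qz+v$, and $\|u^*\|=a$ gives $\|v\|^2=2\langle v,z\rangle$. By
\eqref{system},
\[
r^2+\eps^*M^2=\langle S(2s)(z+u^*),z\rangle=\langle Qz+v,z\rangle+O(s)
=r^2+\delta+\tfrac12\|v\|^2+O(s).
\]
Since $s=O(\delta)$, it follows that $\|v\|^2\sim2M_0^2\eps^*$. Hence
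$\|v\|^4\sim2M_0^2\delta/|\ln\delta|$, and the proof is complete.
\end{proof}

\end{document}
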